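\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\tcolorboxenvironment{proof}{colframe=gray!10,colback=gray!10,sharp corners,breakable}
\allowdisplaybreaks

\title{Influential Bandits Without the Logarithm:\\ The Minimax Regret Is $\Theta(KT)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
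\maketitle

\begin{abstract}
In the influential bandit problem of Sato and Ito, every pull shifts the losses of all $K$ arms by a row of an unknown positive semi-definite matrix, and the learner competes with the best sequence of $T$ actions. The known bounds on the regret are $O(KT\log T)$ and $\Omega(T)$. We close this gap in both $K$ and $T$. We first prove two lower bounds for $T\ge K$: the Influential LCB algorithm of Sato and Ito can incur regret $\Omega(KT\log(T/K))$, and every algorithm can incur expected regret $\Omega(KT)$. We then give a randomized algorithm with expected regret $O((K+B)T)$, where $B$ is the largest initial loss in absolute value. It knows neither $T$ nor $B$, and its dependence on $B$ is also optimal among algorithms that do not know $T$. If the noise is bounded but not centered, the same algorithm has expected regret $O((K+B+\log T)T)$.
\end{abstract}

\section{Introduction}

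In a multi-armed bandit problem~\cite{lattimore}, a learner repeatedly picks one of $K$ arms and sees only the loss of that arm. The classical theory treats the environment as unaffected by these choices. Rotting and rising bandits~\cite{heidari,levine} drop this assumption in part, by letting the loss of an arm depend on how often that arm has been used.

Sato and Ito~\cite{sato} introduced \emph{influential bandits}, in which a pull also affects the other arms. Pulling arm $i$ permanently adds $A_{ij}$ to the loss of each arm $j$, where $A$ is unknown and positive semi-definite. The total loss can then be of order $T^2$. Their main theorem states that a simple index rule, Influential LCB, has regret at most
\begin{equation}\label{eq:old}
\Big(\frac{5K+3}{2}+2B\Big)T+(2K+2B+4)\,T\log T,
\end{equation}
where $B$ is the largest initial loss in absolute value. They also proved a lower bound of $\Omega(T)$ with two arms. To our knowledge, neither bound has been improved since.

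These results leave a factor of $K\log T$ undetermined. In particular, they do not say whether the regret per round can be kept bounded. This is a demanding goal. A single pull of a bad arm can cost $\Omega(T)$, so an algorithm with regret $O(T)$ may pull that arm only a bounded number of times in expectation, although the loss of the arm keeps changing while it is not observed.

We show that the goal can be reached, and we determine the optimal regret up to a universal constant.

\subsection{Our contribution}

We begin with two lower bounds. Influential LCB has worst-case regret $\Omega(KT\log(T/K))$, so a sharper analysis of that algorithm cannot remove the logarithm. Every algorithm, even a randomized one that knows $T$, has worst-case expected regret $\Omega(T\min\{K,T\})$. An algorithm that does not know $T$ must also pay $\Omega(BT)$ at some horizon.

Our main result is an algorithm whose regret $R_T$ satisfies
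\[
\E\Big[\sup_{T\ge1}\frac{R_T}{T}\Big]\le CK+2B
\]
for a universal constant $C$. The model is that of~\cite{sato}: the entries of $A$ are bounded, and the noise is bounded and has zero mean given the past. We assume nothing about the eigenvalues of $A$ beyond nonnegativity, and the optimal allocation need not be unique. For bounded initial losses and $T\ge K$, the minimax regret is therefore $\Theta(KT)$.

The proof of \eqref{eq:old} uses only that the noise is bounded. Under this weaker condition our algorithm has expected regret $O((K+B+\log T)T)$, so the logarithm no longer multiplies $K$ or $B$. We also give a condition under which the regret is sublinear, which addresses a question raised in~\cite{sato}.

\section{Influential Bandits}\label{sec:main}

We recall the model of~\cite{sato}. An instance consists of a symmetric positive semi-definite matrix $A\in\R^{K\times K}$ and a vector $l^{(1)}\in\R^K$, both hidden from the learner, with $K\ge2$. In round $t$ the learner pulls $i^{(t)}\in[K]$ and sees $L^{(t)}=l^{(t)}_{i^{(t)}}+\xi^{(t)}$, where $\xi^{(t)}$ is noise and
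\[
l^{(t)}=l^{(1)}+Ax^{(t-1)},\qquad x^{(t)}=\sum_{s\le t}e_{i^{(s)}}.
\]
Here $e_i$ is the $i$th unit vector, so $x^{(t)}$ counts the pulls of each arm. We write $|x|$ for the $\ell_1$ norm, $\Delta_K$ for the probability simplex, and $B=\|l^{(1)}\|_\infty$. The notation $a\lesssim a'$ means that $a$ is at most a universal constant times $a'$.

As observed in~\cite{sato}, the symmetry of $A$ gives
\[
\sum_{t\le T}l^{(t)}_{i^{(t)}}=\sum_{t\le T}l^{(1)}_{i^{(t)}}+\sum_{s<t\le T}A_{i^{(s)}i^{(t)}}=\cL(x^{(T)}),
\qquad \cL(x)=b^\top x+\tfrac12x^\top Ax,
\]
where $b_i=l^{(1)}_i-A_{ii}/2$. The regret against the best action sequence is
\[
R_T=\cL(x^{(T)})-\min\{\cL(x):x\in\mathbb{Z}_{\ge0}^K,\ |x|=T\}.
\]

Our first observation is that the drift of the losses during a sequence of pulls can be cancelled exactly.

\begin{proposition}\label{prop:reverse}
Starting from the count vector $x$, pull a possibly random sequence of arms that has a fixed count vector $y$ and has the same distribution as its reversal. Then the noiseless losses of the pulls of arm $i$ have expected sum $y_i\,\nabla_i\cL(x+y/2)$.
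\end{proposition}

\begin{proof}
Fix a sequence and one pull of arm $i$ in it. Every other pull precedes this one in exactly one of the sequence and its reversal. The average of its noiseless losses in the two orders is therefore
\[
l^{(1)}_i+\big(A\big(x+\tfrac12(y-e_i)\big)\big)_i=b_i+\big(A(x+y/2)\big)_i=\nabla_i\cL(x+y/2).
\]
Sum over the $y_i$ pulls of arm $i$ and take the expectation.
\end{proof}

The proposition applies to a palindrome and to a uniformly random ordering. We will use both.

For the lower bounds we extend the two-arm, rank-one example of~\cite{sato}. For $j\in[K]$ and $B\ge0$, let $I(j,B)$ be the noiseless instance with $l^{(1)}=Be_j$ and $A=vv^\top$, where $v_j=1/2$ and $v_i=1$ for $i\ne j$. Let $\nu_T$ be the number of pulls of arms other than $j$ in the first $T$ rounds. A pair of rounds contributes $1/4$, $1/2$ or $1$ to the total loss when it contains zero, one or two such pulls. If $\nu_T=\nu$, the total loss is thus
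\begin{equation}\label{eq:rankone}
F_T(\nu)=B(T-\nu)+\frac14\binom T2+\frac{\nu(T-1)}4+\frac14\binom\nu2 .
\end{equation}
In particular, $R_T\ge\nu_T(T-1)/4$ on $I(j,0)$.

Influential LCB first pulls each arm once. After that it pulls an arm minimizing $\hat l_i-c_i$, where $\hat l_i$ is the latest observation of arm $i$ and $c_i$ is the current round minus the round of that observation.

\begin{proposition}\label{prop:lcb}
On $I(1,0)$, for every $T\ge K$, Influential LCB has $R_T\ge\frac14(K-1)(T-1)\log_3(T/K)$.
\end{proposition}

\begin{proof}
Let $s_i$ be the last round in which arm $i$ was pulled. After round $K$, the algorithm minimizes the key $\hat l_i+s_i$. The loss seen in round $s$ lies in $[0,s-1]$, so this key lies in $[s_i,2s_i-1]$.

Let $t\ge K$, and suppose that arm $i$ is not pulled in rounds $t+1,\dots,3t$. Its key stays below $2t$. An arm pulled in round $2t$ or later gets a key of at least $2t$, so it is not pulled again up to round $3t$. Rounds $2t,\dots,3t$ then use $t+1>K$ distinct arms, which is impossible. Hence every arm is pulled at least $1+\lfloor\log_3(T/K)\rfloor$ times by round $T$, and $\nu_T\ge(K-1)\log_3(T/K)$.
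\end{proof}

The factor $K$, unlike the logarithm, cannot be avoided by any algorithm.

\begin{proposition}\label{prop:lower}
Consider any algorithm, possibly randomized.
\begin{enumerate}
\item[(i)] For every $T$, even if the algorithm knows it, there is $j$ such that $\E R_T\ge\frac18(T-1)\min\{K-1,T\}$ on $I(j,0)$.
\item[(ii)] If the algorithm does not take the horizon as input, then $\sup_T\E R_T/T\ge B/8$ on $I(1,B)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Until arm $j$ is pulled, the observations are $0,1,2,\dots$, whatever $j$ is. Fix the random bits of the algorithm, and let $j_1,j_2,\dots$ be its choices when it is fed these observations. If $h\le T$ and $j\notin\{j_1,\dots,j_h\}$, then $\nu_T\ge h$. For uniformly random $j$ and $H=\min\{K-1,T\}$, this gives
\[
\E\nu_T\ge\sum_{h=1}^H\Big(1-\frac hK\Big)\ge\frac H2 .
\]
The claim follows from $R_T\ge\nu_T(T-1)/4$.

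(ii) By \eqref{eq:rankone}, $F_T(\nu+1)-F_T(\nu)=-B+(T-1+\nu)/4$. Let $T_1=\lfloor B\rfloor+1$. At horizon $T_1$ all these increments are at most $-B/2$, so $R_{T_1}\ge B(T_1-\nu_{T_1})/2$. If $\E\nu_{T_1}\le T_1/2$, then $\E R_{T_1}/T_1\ge B/4$. Otherwise $\E\nu_{T_1}\ge B/2$. For $T>4B+1$ we have $R_T\ge((T-1)/4-B)\nu_{T_1}$, and hence $\liminf_T\E R_T/T\ge B/8$.
\end{proof}

For the upper bound we use the normalization of~\cite{sato}. Let $\mathcal F_t$ be generated by the first $t-1$ rounds and by all random choices that the learner makes before it sees $L^{(t)}$.

\begin{assumption}\label{ass:A}
$|A_{ij}|\le1$ for all $i,j$.
\end{assumption}

\begin{assumption}\label{ass:noise}
$|\xi^{(t)}|\le1$ and $|\E[\xi^{(t)}\mid\mathcal F_t]|\le\kappa$ for all $t$, where $\kappa\in[0,1]$.
\end{assumption}

Zero-mean noise is the case $\kappa=0$. The case $\kappa=1$ allows any bounded noise, even if it is chosen adaptively by an adversary. The algorithm does not know $\kappa$.

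The algorithm works in epochs $r=0,1,2,\dots$, with parameters
\[
n_r=64^rK,\qquad \gamma_r=32^{-r},\qquad m_r=2^{\lceil r/5\rceil},\qquad \eta_r=\frac{m_r^2}{n_r},\qquad \varepsilon_r=\frac{4Km_r^2}{n_r}.
\]
For $r\ge1$, the ratio $N_r=n_r/m_r$ is an integer, and
\begin{equation}\label{eq:params}
2^r\le m_r^5\le16\cdot2^r\le\frac{n_r}K,\qquad \gamma_rm_r^2\le1,\qquad \gamma_rn_r=2^rK,\qquad m_r\le2m_{\max\{r-2,0\}} .
\end{equation}
Epoch $r$ uses only the arms in an active set $S_r$. Vectors indexed by $S_r$ are padded with zeros when needed. Define
\[
\Omega_r=\Big\{p\in\R^{S_r}:\sum_ip_i=1,\ p_i\ge\frac{\gamma_r}{|S_r|}\text{ for all }i\Big\},\qquad
\psi_r(p)=-\frac1{\eta_r}\sum_{i\in S_r}\log p_i .
\]
The routine $\textsc{Probe}(S,m)$ pulls the arms of $S$ in increasing order and then in decreasing order, and does this $m^2$ times. It returns the average observation of each arm.

Each epoch $r\ge1$ has three parts. The \emph{main stage} runs optimistic follow-the-regularized-leader (FTRL) for $N_r$ blocks of $m_r$ pulls, with the index of Influential LCB as the prediction. A \emph{probe} then measures the gradient of $\cL$. Finally, a \emph{screening} step discards arms for good.

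\begin{algorithm}[ht]
\caption{Influential FTRL}\label{alg:main}
\DontPrintSemicolon
$S_0,S_1\leftarrow[K]$,\quad $g_0\leftarrow\textsc{Probe}(S_0,m_0)$\tcp*{epoch 0}
\For{$r=1,2,\dots$}{
  $m\leftarrow m_r$,\quad $g\leftarrow g_{\max\{r-2,0\}}$ restricted to $S_r$\tcp*{below, $i$ ranges over $S_r$}
  \For{$k=1,\dots,N_r$}{
    $h_{k,i}\leftarrow\hat l_{k,i}-c_{k,i}-m-2$, where $\hat l_{k,i},c_{k,i}$ are $\hat l_i,c_i$ in the first round of this block\;
    $p_k\leftarrow\argmin_{p\in\Omega_r}\ \big(\sum_{j<k}f_j+m(h_k-g)\big)^\top p+\psi_r(p)$\;
    $\rho_{k,i}\leftarrow mp_{k,i}-\lfloor mp_{k,i}\rfloor$\tcp*{$|\rho_k|$ is an integer}
    List $\lfloor mp_{k,i}\rfloor$ copies of each arm $i$, and add $|\rho_k|$ independent draws from $\rho_k/|\rho_k|$\;
    Pull these $m$ arms in uniformly random order, and let $y_k$ be their count vector\;
    $Z_{k,i}\leftarrow\sum_{t\text{ in this block},\ i^{(t)}=i}\big(L^{(t)}-h_{k,i}-\rho_{k,i}/(mp_{k,i})\big)$\;
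    $f_{k,i}\leftarrow m(h_{k,i}-g_i)+Z_{k,i}/p_{k,i}$\tcp*{loss estimate}
  }
  $g_r\leftarrow\textsc{Probe}(S_r,m_r)$\;
  $Y_r\leftarrow\sum_ky_k$,\quad $\bar p_r\leftarrow Y_r/n_r$,\quad $a_i\leftarrow(g_{r,i}-g_{r-1,i})/n_r$\;
  $\hat d_i\leftarrow a_i-\min_{j\in S_r}a_j$,\quad $\delta\leftarrow\bar p_r^\top\hat d+2\varepsilon_r$\;
  $S_{r+1}\leftarrow\{i\in S_r:\hat d_i\le4\sqrt\delta+2\varepsilon_r\}$\tcp*{screening}
}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, under Assumptions~\ref{ass:A} and~\ref{ass:noise}, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main1}
\E R_T\le\big(CK+2B+C\kappa\log(1+T/K)\big)\,T\qquad\text{for all }T\ge1 .
\end{equation}
For zero-mean noise ($\kappa=0$), it also satisfies
\begin{equation}\label{eq:main2}
\E\Big[\sup_{T\ge1}\frac{R_T}T\Big]\le CK+2B .
\end{equation}
\end{theorem}

Every algorithm has $R_T\le T^2+2BT$. With Proposition~\ref{prop:lower}(i), it follows that for zero-mean noise and $\|l^{(1)}\|_\infty\le1$ the minimax expected regret is $\Theta(T\min\{K,T\})$ for all $K,T\ge2$. With both parts of that proposition, the optimal worst-case value of $\sup_T\E R_T/T$ for algorithms that do not know $T$, over instances with $\|l^{(1)}\|_\infty\le B$, is $\Theta(K+B)$.

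We prepare the proof by splitting the regret into two terms. Fix $p^*\in\argmin_{p\in\Delta_K}p^\top Ap$, and put
\[
\lambda=p^{*\top}Ap^*,\qquad d=Ap^*-\lambda\one,\qquad M_{ij}=(e_i-p^*)^\top A(e_j-p^*).
\]
We call $d_i$ the \emph{gap} of arm $i$. First-order optimality gives $d_i\ge0$, with equality on the support of $p^*$. Also $d_i\le1$. The matrix $M$ is positive semi-definite, with $Mp^*=0$ and $M_{ii}\le4$. The seminorm $\|x\|_M=(x^\top Mx)^{1/2}$ therefore satisfies
\begin{equation}\label{eq:norm}
\|x\|_M\le2|x|,\qquad \|Mx\|_\infty\le2\|x\|_M .
\end{equation}
Expanding $M_{ij}$ gives
\begin{equation}\label{eq:A}
A=\lambda\one\one^\top+d\one^\top+\one d^\top+M .
\end{equation}
So for $x\ge0$ with $|x|=T$ we have $\frac12x^\top Ax=\frac12\lambda T^2+Td^\top x+\frac12\|x\|_M^2\ge\frac12\lambda T^2$. Since $\max_ib_i-\min_ib_i\le2B+\frac12$, we obtain
\begin{equation}\label{eq:split}
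\frac{R_T}T\le d^\top x^{(T)}+\frac{\|x^{(T)}\|_M^2}{2T}+2B+\frac12 .
\end{equation}

The main task is to show that the gaps of all pulls ever made have expected sum $O(K)$. Paying $O(K)$ in each epoch would only recover the logarithm, and we will show that epoch $r$ pays $O(K/m_r)$. Subtracting an earlier probe $g$ removes $b$ from the losses. The most recent probe would not do for this purpose, because our argument weights the gap of a pull by the time elapsed since the probe. With the probe before it, every weight is at least $n_{r-1}$.

We next record what a probe measures. Probe $j$ is a palindrome with count vector $2P_j$, where $P_j=m_j^2\sum_{i\in S_j}e_i$. Let $X_j$ be the overall count vector at its midpoint. By Proposition~\ref{prop:reverse},
\begin{equation}\label{eq:probe}
g_{j,i}=\nabla_i\cL(X_j)+\omega_{j,i}\quad(i\in S_j),\qquad \|\omega_j\|_\infty\le1,\qquad \E\|\omega_j\|_\infty\le\kappa+K/m_j .
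\end{equation}
Indeed, $\omega_{j,i}$ is an average of $2m_j^2$ noise values. Subtracting their conditional means changes it by at most $\kappa$ and leaves a martingale average with second moment at most $1/(2m_j^2)$. Summing the expected absolute values of these averages over the arms gives the last bound.

The first lemma says that screening never makes a mistake. Let $D_r=\max_{i\in S_r}d_i$.

\begin{lemma}\label{lem:screen}
For every $r\ge1$ and on every run, $S_r$ contains all arms with zero gap, and
\[
D_{r+1}\le8\big(d^\top\bar p_r+4\|\bar p_r\|_M+4\varepsilon_r\big)^{1/2}+4\varepsilon_r .
\]
\end{lemma}

\begin{proof}
We use induction on $r$, starting from $S_1=[K]$. Write $\bar p=\bar p_r$ and $\varepsilon=\varepsilon_r$. We have $X_r-X_{r-1}=P_{r-1}+Y_r+P_r$. By \eqref{eq:probe}, for $i\in S_r$,
\[
|a_i-(A\bar p)_i|\le(2Km_r^2+2)/n_r\le\varepsilon .
\]
By \eqref{eq:A}, $(A\bar p)_i=\lambda+d^\top\bar p+d_i+(M\bar p)_i$. Since $\min_{i\in S_r}d_i=0$, \eqref{eq:norm} gives
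\begin{equation}\label{eq:dhat}
|\hat d_i-d_i|\le4\|\bar p\|_M+2\varepsilon\qquad(i\in S_r).
\end{equation}
Both $\bar p$ and $p^*$ are supported on $S_r$, so
\[
\delta\ge(\bar p-p^*)^\top a+2\varepsilon\ge(\bar p-p^*)^\top A\bar p=d^\top\bar p+\|\bar p\|_M^2\ge\|\bar p\|_M^2 .
\]
Thus $|\hat d_i-d_i|\le4\sqrt\delta+2\varepsilon$. All arms with zero gap are kept, and every kept arm has $d_i\le8\sqrt\delta+4\varepsilon$. Finally, \eqref{eq:dhat} gives $\delta\le d^\top\bar p+4\|\bar p\|_M+4\varepsilon$.
\end{proof}

Now fix an epoch $r\ge1$, and drop the index $r$ from $n,m,\gamma,\eta,N,S,\Omega,\psi$. Let $\mathcal G_k$ be the history before the random choices of block $k$, and let $\mathcal G_{N+1}$ be the history at the end of the main stage. Write $\E_k=\E[\,\cdot\mid\mathcal G_k]$. Below, $\tau$ denotes a stopping time of $(\mathcal G_k)$ with values in $\{1,\dots,N+1\}$. Let $u$ be the uniform distribution on $S$, and let
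\[
q=(1-\gamma)p^*+\gamma u .
\]
This vector is $\mathcal G_1$-measurable, and it lies in $\Omega$ by Lemma~\ref{lem:screen}.

\begin{lemma}\label{lem:ftrl}
For every $\tau$, $\ \E\sum_{k<\tau}f_k^\top(p_k-q)\lesssim Kn/m$.
\end{lemma}

The proof is in Appendix~\ref{app:ftrl}. It combines the usual log-barrier inequality with a bound on the ages $c_{k,i}$ of the predictions.

The next lemma turns this estimate into a bound on both terms of \eqref{eq:split}. Let $x_k$ be the count vector of the pulls made between the midpoint of probe $\max\{r-2,0\}$ and the start of block $k$. Thus $x_{k+1}=x_k+y_k$ for $1\le k\le N$, with
\begin{equation}\label{eq:x1}
x_1=P_0\quad\text{if }r=1,\qquad x_1=P_{r-2}+Y_{r-1}+2P_{r-1}\quad\text{if }r\ge2 .
\end{equation}
Since $|P_j|\le Km_j^2\le n_j$ and $|P_0|=n_0$, we have $n_{r-1}\le|x_k|\le2n$ for all $k\le N+1$. Define $W_0=0$ and
\[
W_r=\sup_\tau\E\big[2n_{r-1}\,d^\top(x_\tau-x_1)+\|x_\tau\|_M^2\big],\qquad
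H_r=\E D_r+\frac1{n_r}\max_k\E\|x_k\|_M .
\]
Both terms inside $W_r$ are nonnegative. Taking constant $\tau$ and using $Y_r=x_{N+1}-x_1$, we get
\begin{equation}\label{eq:useW}
\max_k\E\|x_k\|_M^2\le W_r,\qquad \E\|Y_r\|_M^2\le4W_r,\qquad \E\,d^\top Y_r\le32\,W_r/n_r .
\end{equation}

\begin{lemma}\label{lem:epoch}
There is a universal constant $C_0$ such that, for all $r\ge1$,
\[
W_r\le8W_{r-1}+C_0\big(Kn_r/m_r+\kappa n_r+\gamma_rn_r^2H_r\big).
\]
\end{lemma}

\begin{proof}
Fix a block $k$. Write $p=p_k$, $\rho=\rho_k$, $y=y_k$, $\omega=\omega_{\max\{r-2,0\}}$ and $\bar x=x_k+mp/2$. Given $\mathcal G_k$, the vector $y$ has mean $mp$ and covariance
\[
\Sigma=\diag(\rho)-\rho\rho^\top/|\rho|,
\]
where $\Sigma=0$ if $\rho=0$. Since $|A_{ij}|\le1$, $0\le\rho_i<1$ and $M\succeq0$,
\begin{equation}\label{eq:cov}
|(A\Sigma)_{ii}|\le2\rho_i,\qquad \tr(M\Sigma)\le\sum_iM_{ii}\rho_i\le4K .
\end{equation}
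These bounds do not grow with $m$, which is the reason for sampling in blocks.

We first compute the mean of $f_k$. Let $X$ be the overall count vector at the start of the block. By Proposition~\ref{prop:reverse}, applied conditionally on $y$, the noiseless losses of arm $i$ in the block have expected sum
\[
\E_k\big[y_i\nabla_i\cL(X+y/2)\big]=mp_i\nabla_i\cL(X+mp/2)+\tfrac12(A\Sigma)_{ii}.
\]
The noise in these pulls has expected sum $mp_i\zeta_i$ with $|\zeta_i|\le\kappa$. By \eqref{eq:probe}, $\nabla_i\cL(X+mp/2)-g_i=(A\bar x)_i-\omega_i$. Substituting in the definition of $f_k$ gives, for $i\in S$,
\[
\E_kf_{k,i}=m(A\bar x)_i+m(\zeta_i-\omega_i)-\frac{\beta_i}{p_i},\qquad
\beta_i=\rho_i-\tfrac12(A\Sigma)_{ii}\in[0,2].
\]
As $\sum_i(p_i-q_i)\beta_i/p_i\le\sum_i\beta_i\le2K$, it follows that
\begin{equation}\label{eq:mean}
m(p-q)^\top A\bar x\le\E_k\big[f_k^\top(p-q)\big]+2K+2m(\kappa+\|\omega\|_\infty).
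\end{equation}

We next bound the left side from below. By \eqref{eq:A} and $\one^\top(p-q)=0$, it equals
\[
m|\bar x|\,d^\top(p-q)+mp^\top M\bar x-mq^\top M\bar x .
\]
The three terms satisfy
\begin{align*}
m|\bar x|\,d^\top(p-q)&\overset{\text{(a)}}{\ge}n_{r-1}\E_k[d^\top y]-2\gamma mnD_r,\\
mp^\top M\bar x&=\tfrac12\|x_k+mp\|_M^2-\tfrac12\|x_k\|_M^2
\overset{\text{(b)}}{\ge}\tfrac12\E_k\|x_{k+1}\|_M^2-\tfrac12\|x_k\|_M^2-2K,\\
mq^\top M\bar x&\overset{\text{(c)}}{=}\gamma m\,u^\top M\bar x\overset{\text{(d)}}{\le}2\gamma m(\|x_k\|_M+m).
\end{align*}
Here (a) uses $n_{r-1}\le|\bar x|\le2n$, $d^\top p\ge0$ and $d^\top q\le\gamma D_r$. Step (b) uses $\E_k\|x_{k+1}\|_M^2=\|x_k+mp\|_M^2+\tr(M\Sigma)$ and \eqref{eq:cov}. Step (c) uses $Mp^*=0$, and (d) uses \eqref{eq:norm}. Inserting these bounds in \eqref{eq:mean} and using $\gamma m^2\le1$, we obtain
\begin{align*}
&\E_k\big[n_{r-1}d^\top y_k+\tfrac12\|x_{k+1}\|_M^2-\tfrac12\|x_k\|_M^2\big]\\
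&\qquad\le\E_k\big[f_k^\top(p_k-q)\big]+6K+2m(\kappa+\|\omega\|_\infty)+2\gamma m\big(nD_r+\|x_k\|_M\big).
\end{align*}
Multiply by the indicator of $\{k<\tau\}\in\mathcal G_k$, sum over the $n/m$ blocks, and take expectations. By \eqref{eq:params} and \eqref{eq:probe}, $\E\|\omega\|_\infty\le\kappa+2K/m$. Together with Lemma~\ref{lem:ftrl}, this gives
\[
W_r-\E\|x_1\|_M^2\lesssim Kn/m+\kappa n+\gamma n^2H_r .
\]
Finally, \eqref{eq:norm}, \eqref{eq:x1} and \eqref{eq:useW} give $\E\|x_1\|_M^2\le8W_{r-1}+2(6Km^2)^2$, and $K^2m^4\le Kn/m$ by \eqref{eq:params}.
\end{proof}

We apply Lemma~\ref{lem:epoch} twice. The first application shows that the surviving arms have small gaps. This makes exploration cheap in the second application.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the following fact. If $W_0=0$, $W_r\le8W_{r-1}+w_r$ and $w_{r+1}\ge32w_r\ge0$ for all $r\ge1$, then $W_r\le\frac43w_r$ by induction.

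\emph{Step 1: a crude bound.} We have $H_r\le5$, since $D_r\le1$ and $\|x_k\|_M\le4n_r$. Also $Kn_r/m_r+\kappa n_r\le2Kn_r\le\gamma_rn_r^2$. The sequence $\gamma_rn_r^2$ grows by a factor of $128$ per epoch, so Lemma~\ref{lem:epoch} gives $W_r\lesssim\gamma_rn_r^2$. By \eqref{eq:useW},
\[
\frac1{n_r}\max_k\E\|x_k\|_M\lesssim\gamma_r^{1/2},\qquad \E\|\bar p_r\|_M\lesssim\gamma_r^{1/2},\qquad \E\,d^\top\bar p_r\lesssim\gamma_r .
\]
Moreover $\varepsilon_r\lesssim\gamma_r$ by \eqref{eq:params}. Lemma~\ref{lem:screen} and Jensen's inequality now give $\E D_{r+1}\lesssim\gamma_r^{1/4}\lesssim\gamma_{r+1}^{1/4}$. Since $D_1\le1$, we conclude that
\begin{equation}\label{eq:H}
\E D_r\le H_r\lesssim\gamma_r^{1/4}=2^{-5r/4}\qquad(r\ge1).
\end{equation}

\emph{Step 2: the refined bound.} By \eqref{eq:params} and \eqref{eq:H},
\[
\gamma_rn_r^2H_r=2^rKn_rH_r\lesssim2^{-r/4}Kn_r\lesssim Kn_r/m_r .
\]
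The sequence $n_r(K/m_r+\kappa)$ grows by a factor of at least $32$ per epoch, so Lemma~\ref{lem:epoch} gives
\begin{equation}\label{eq:W}
W_r\lesssim n_r(K/m_r+\kappa).
\end{equation}

\emph{Step 3: the gaps.} Let $G_r$ be the sum of the gaps of all pulls in epoch $r$. Then $G_0\le2K$, and $G_r\le d^\top Y_r+2Km_r^2D_r$ for $r\ge1$. By \eqref{eq:params}, $m_r^3\lesssim2^r$. Hence \eqref{eq:useW}, \eqref{eq:H} and \eqref{eq:W} give
\begin{equation}\label{eq:G}
\E G_r\lesssim K/m_r+\kappa\qquad(r\ge0).
\end{equation}

\emph{Step 4: the quadratic term.} For $r\ge1$, let $U_r=\max_k\|x_k\|_M\le4n_r$. Given $s>0$, let $\tau$ be the first $k$ with $\|x_k\|_M^2>s$, or $N_r+1$ if there is none. The definition of $W_r$ gives $\Pr(U_r^2>s)\le W_r/s$. Integrating over $16K^2\le s\le16n_r^2$, we get
\[
\E U_r^2\le16K^2+2rW_r\log64 .
\]
Put $V_0=4K$, and $V_r=2U_r+4Km_r^2$ for $r\ge1$. An initial segment of epoch $r\ge1$ has count vector $x_k-x_1+z$ for some $k$. Here $z$ counts part of a block or of the probe, so $|z|\le2Km_r^2$. Thus, for every $r\ge0$, the count vector of every initial segment of epoch $r$ has $M$-seminorm at most $V_r$. By \eqref{eq:params} and \eqref{eq:W},
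\begin{equation}\label{eq:V}
\E V_r^2\lesssim(r+1)\,n_r(K/m_r+\kappa)\qquad(r\ge0).
\end{equation}

\emph{Step 5: conclusion.} If $T\le K$, then \eqref{eq:norm} and \eqref{eq:split} give $R_T/T\le3K+2B+\frac12$. Otherwise choose $r\ge1$ with $n_{r-1}<T\le n_r$. The first $T$ rounds lie in epochs $0,\dots,r$. By the triangle and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:energy}
\|x^{(T)}\|_M^2\le\Big(\sum_{j=0}^rV_j\Big)^2\le2\sum_{j=0}^r2^{r-j}V_j^2 .
\end{equation}
Since $T>n_r/64$ and $n_r=64^{r-j}n_j$, \eqref{eq:split} yields
\begin{equation}\label{eq:final}
\frac{R_T}T\le2B+\frac12+\sum_{j=0}^rG_j+64\sum_{j=0}^r32^{j-r}\,\frac{V_j^2}{n_j}.
\end{equation}
The series $\sum_j(j+1)/m_j$ converges. By \eqref{eq:G} and \eqref{eq:V}, both sums in \eqref{eq:final} have expectation $\lesssim K+\kappa r$. As $r\lesssim\log(1+T/K)$, this proves \eqref{eq:main1}.

For every $T$, the last two terms of \eqref{eq:final} add up to at most $\sum_{j\ge0}(G_j+64V_j^2/n_j)$. This random variable does not depend on $T$, and its expectation is $\lesssim K$ when $\kappa=0$. This proves \eqref{eq:main2}.
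\end{proof}

\noindent\textbf{Remark (Scale and Computation).} If the entries of $A$ and the noise are bounded by a known $\alpha$ instead of $1$, dividing the observations by $\alpha$ gives \eqref{eq:main2} with $C\alpha K+2B$ on the right. The algorithm never estimates the matrix $A$, and it stores only a constant number of vectors of length $K$. The program that defines $p_k$ is separable, so solving it amounts to a one-dimensional search for a Lagrange multiplier.

\section{Related Work}

The closest work is that of Sato and Ito~\cite{sato}. The model, the quadratic formula for the total loss, the index $\hat l_i-c_i$ and the two-arm case of our lower-bound matrix are theirs. They analyze Influential LCB as an inexact Frank--Wolfe method with step size $1/(t+1)$. Frank--Wolfe methods were applied earlier to bandits with convex objectives by Agrawal and Devanur~\cite{agrawal} and by Berthet and Perchet~\cite{berthet}. Other models in which pulls have lasting effects include rotting and rising bandits~\cite{heidari,levine} and graph-triggered rising bandits~\cite{genalti}. These allow nonlinear dynamics but assume monotone effects. The benchmark used here is a form of policy regret~\cite{arora}.

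The components of Algorithm~\ref{alg:main} have precedents. Optimistic online learning is due to Chiang et al.~\cite{chiang} and Rakhlin and Sridharan~\cite{rakhlin}. Wei and Luo~\cite{wei} combined it with the log-barrier of Foster et al.~\cite{foster} and used the last observed loss of each arm as the prediction; see also~\cite{bubeck}. Lemma~\ref{lem:ftrl} is a variant of their argument. It is also known that optimistic learners, fed with gradients at running averages, can accelerate smooth convex optimization~\cite{abernethy,cutkosky}. Our screening step is a gap-safe rule in the sense of~\cite{ndiaye,raj}, adapted to inexact gradients. The sampling within a block is residual resampling~\cite{liu}. Cancelling order effects by reversal underlies Strang splitting~\cite{strang} and FlipFlop for stochastic gradient descent~\cite{rajput}.

What we add is a way to make these tools work when a gradient can be measured only by moving the iterate, and every move is permanent. The lagged probe and the two-pass use of Lemma~\ref{lem:epoch} are what make the costs of the epochs summable.

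\section{Discussions}

\subsection{Limitation: Randomization and Biased Noise}

The bound \eqref{eq:old} holds on every run of a deterministic algorithm, whereas Theorem~\ref{thm:main} concerns the expected regret of a randomized one. For zero-mean noise, \eqref{eq:main2} does imply $R_T=O(T)$ almost surely. By Markov's inequality, it also gives $R_T\le(CK+2B)T/\alpha$ for all $T$ at once with probability at least $1-\alpha$. We do not know whether a deterministic algorithm can achieve $O(KT)$. For adversarial noise and bounded initial losses, \eqref{eq:main1} is optimal when $K\le T\le e^{O(K)}$. Whether the term $T\log T$ is needed for larger $T$ remains open.

\subsection{Limitation: Size of the Constant}

We chose the parameters to keep the proof short, and the resulting constant $C$ is large. Our results concern the order of the regret. We have not run experiments, and we do not claim that Algorithm~\ref{alg:main} beats Influential LCB at practical horizons.

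\subsection{Sublinear Regret}

Sato and Ito observed sublinear regret on some of their random instances and asked which instances allow it. When $p^*$ is unique, the gaps answer this question for algorithms that try every arm.

\begin{proposition}\label{prop:sub}
Suppose that Assumptions~\ref{ass:A} and~\ref{ass:noise} hold with $\kappa=0$, and that $p^\top Ap$ has a unique minimizer on $\Delta_K$. If $d=0$, then Algorithm~\ref{alg:main} has $\E R_T=O(T^{29/30}\log T)$, with a constant that depends on the instance. If $d_i>0$, then every action sequence that contains arm $i$ has $\liminf_TR_T/T\ge d_i$.
\end{proposition}

\begin{proof}
Consider the closed cone of vectors $z$ with $\one^\top z=0$ and with $z_i\ge0$ whenever $p_i^*=0$. On this cone $d^\top z\ge0$. If $d^\top z+\|z\|_M=0$ for some $z\ne0$ in the cone, then by \eqref{eq:A} the point $p^*+sz$ is another minimizer for small $s>0$. By compactness and homogeneity, there is therefore $\Gamma<\infty$ with $|b^\top z|\le\Gamma(d^\top z+\|z\|_M)$ on the cone.

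Let $x\ge0$ with $|x|=T$, and take $z=x-Tp^*$. Then $d^\top z=d^\top x$, $\|z\|_M=\|x\|_M$, and $\cL(x)-\cL(Tp^*)=b^\top z+Td^\top x+\frac12\|x\|_M^2$. Hence
\[
(T-\Gamma)\,d^\top x-\tfrac12\Gamma^2\le\cL(x)-\cL(Tp^*)\le(T+\Gamma)\,d^\top x+\|x\|_M^2+\tfrac12\Gamma^2 .
\]
Rounding $Tp^*$ within its support gives an integer vector $x$ with $|x|=T$, $d^\top x=0$ and $\|x\|_M\le2K$. The best total loss is thus $\cL(Tp^*)+O(1)$, and the left inequality proves the second claim.

If $d=0$, the right inequality gives $R_T\le\|x^{(T)}\|_M^2+O(1)$. For $n_{r-1}<T\le n_r$, \eqref{eq:V} and \eqref{eq:energy} give $\E\|x^{(T)}\|_M^2\lesssim rKn_r/m_r$. Since $m_r\ge(n_r/K)^{1/30}$, the first claim follows.
\end{proof}

The condition $d=0$ holds, for example, when $p^*$ has full support. We have not tried to optimize the exponent.

\section{Conclusion}

We determined the minimax regret of influential bandits up to a universal constant.
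\begin{itemize}
\item We proved two lower bounds.
  \begin{itemize}
  \item The logarithm in the regret of Influential LCB is unavoidable for that algorithm (Proposition~\ref{prop:lcb}).
  \item Every algorithm has worst-case expected regret $\Omega(KT)$ for $T\ge K$, and $\Omega(BT)$ at some horizon if it does not know $T$ (Proposition~\ref{prop:lower}).
  \end{itemize}
\item We gave an algorithm with expected regret $O((K+B)T)$ under zero-mean noise and $O((K+B+\log T)T)$ under arbitrary bounded noise (Algorithm~\ref{alg:main}, Theorem~\ref{thm:main}).
\item When $p^*$ is unique, the same algorithm has sublinear expected regret under zero-mean noise exactly when all gaps vanish (Proposition~\ref{prop:sub}).
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:ftrl}}\label{app:ftrl}

\begin{proof}
\emph{The range of $Z_{k,i}$.} A noiseless loss changes by at most $1$ per round, and the noise is bounded by $1$. So every observation of arm $i$ in block $k$ is within $c_{k,i}+m+1$ of $\hat l_{k,i}$. Since $0\le\rho_{k,i}\le mp_{k,i}$, every summand of $Z_{k,i}$ lies in $[0,2c_{k,i}+2m+3]$. Let $J_{k,i}$ be the indicator that arm $i$ is pulled in block $k$. There are at most $m$ summands, so
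\begin{equation}\label{eq:Z}
0\le Z_{k,i}\le mJ_{k,i}(2c_{k,i}+5m).
\end{equation}

\emph{The log-barrier inequality.} Let $\Phi_k(p)=\psi(p)+\sum_{j\le k}f_j^\top p$ and $\Phi_k^*=\min_{p\in\Omega}\Phi_k(p)$. By definition, $p_k$ minimizes $\Phi_k(p)-\sum_iZ_{k,i}\,p_i/p_{k,i}$ over $p\in\Omega$, and this function is $\psi$ plus a linear function. Take $p\in\Omega$ and put $s_i=p_i/p_{k,i}$. First-order optimality of $p_k$ gives
\[
\Phi_k(p)-\sum_iZ_{k,i}s_i\ge\Phi_k(p_k)-\sum_iZ_{k,i}+\frac1\eta\sum_i(s_i-1-\log s_i).
\]
For $Z\ge0$ and $s>0$ we have
\[
Z(1-s)-\frac{s-1-\log s}\eta\le\frac{\eta Z^2}2 .
\]
Indeed, the left side is nonpositive for $s\ge1$, and $s-1-\log s\ge(1-s)^2/2$ for $s\le1$. Choose $p$ to minimize $\Phi_k$ and use $\Phi_k(p_k)\ge\Phi_{k-1}^*+f_k^\top p_k$. This gives
\[
f_k^\top p_k\le\Phi_k^*-\Phi_{k-1}^*+\frac\eta2\sum_iZ_{k,i}^2 .
\]
Sum over $k<\tau$. We have $\Phi_{\tau-1}^*\le\Phi_{\tau-1}(q)$ and $\Phi_0^*=\psi(u)$. Also $\psi(q)-\psi(u)\le K\log(1/\gamma)/\eta$, because $q_i\ge\gamma u_i$. Hence, on every run,
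\begin{equation}\label{eq:barrier}
\sum_{k<\tau}f_k^\top(p_k-q)\le\frac{K\log(1/\gamma)}\eta+\frac\eta2\sum_{k=1}^N\sum_{i\in S}Z_{k,i}^2 .
\end{equation}

\emph{The ages of the predictions.} Condition on $\mathcal G_1$, fix $i\in S$, and write $c_k=c_{k,i}$ and $J_k=J_{k,i}$. The preceding probe ends with a pass through $S_{r-1}\supseteq S$, so $c_1\le K$. If $J_k=1$ then $c_{k+1}\le m$, and otherwise $c_{k+1}=c_k+m$.

If $mp_{k,i}\ge1$, arm $i$ is certainly pulled in block $k$. Otherwise $\rho_{k,i}=mp_{k,i}$, and the arm is pulled with probability
\[
1-\Big(1-\frac{\rho_{k,i}}{|\rho_k|}\Big)^{|\rho_k|}\ge1-e^{-\rho_{k,i}}\ge\frac{mp_{k,i}}2 .
\]
In both cases $\E_kJ_k\ge m\gamma/(2K)$. Therefore $\E c_{k+1}\le(1-m\gamma/(2K))\,\E c_k+m$, and by induction $\E c_k\le2K/\gamma$ for all $k$.

Checking the two values of $J_k$ shows that
\[
J_kc_k^2\le c_k^2-c_{k+1}^2+2mc_k+m^2 .
\]
We sum over $k$ and use $K\le n$ and $m\le K/\gamma$ to get
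\[
\E\sum_{k=1}^NJ_kc_k^2\le K^2+\frac{4nK}\gamma+nm\le\frac{6nK}\gamma .
\]
By \eqref{eq:Z}, $Z_{k,i}^2\le m^2(8J_kc_k^2+50m^2)$. Summing over blocks and arms gives
\[
\E\sum_{k=1}^N\sum_{i\in S}Z_{k,i}^2\le\frac{98\,m^2K^2n}\gamma .
\]

\emph{Substituting the parameters.} We have $\eta=m^2/n$, $\log(1/\gamma)=5r\log2$ and $K/\gamma=2^{-r}n$. The right side of \eqref{eq:barrier} therefore has expectation at most
\[
Kn\Big(\frac{5r\log2}{m^2}+49\,m^4\,2^{-r}\Big).
\]
By \eqref{eq:params}, $r\log2\le5\log m\le5m$ and $2^{-r}\le16/m^5$. The bound is thus $\lesssim Kn/m$.
\end{proof}

\end{document}
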